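\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Extrapolation with the Correct Geometry of Level Sets]{Extrapolation of Gaussian Random Fields with the Correct Mean Geometry of Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The level set predictor of Das, Makogin and Spodarev reproduces the mean volume of all excursion sets of a stationary Gaussian field. We ask how much accuracy a linear predictor must give up to reproduce their mean perimeter, Euler characteristic and other curvatures as well. We identify this price exactly. For spectral densities with a regular exponential decay rate, it has a sharp threshold. It vanishes for all sufficiently dense designs if the mean distance between zeros of the field exceeds, in every direction, the width of the strip of analyticity of the covariance. This fails if the distance is smaller in some direction. Thus the price vanishes for smooth Mat\'ern fields, and for the Cauchy covariance $(1+|t|^2)^{-\beta}$ the threshold is $\beta=\pi^2/8$ in every dimension.
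\end{abstract}

\maketitle

\section{Introduction}

A kriged map is smoother than the field it predicts, so the size and the shape of its excursion sets are biased. Das, Makogin and Spodarev \cite{DMS} remove the bias in size. They minimize the expected volume of the symmetric difference of the true and the predicted excursion sets over all linear predictors with the correct one-dimensional distributions. For Gaussian fields, their solution $\hX$ coincides with the \emph{constrained kriging} of Cressie \cite{Cre}. The method was extended to heavy-tailed and max-stable fields in \cite{MS,MSS}, where the constraint again concerns one-dimensional distributions only.

Several methods go beyond marginals. Covariance-matching constrained kriging \cite{AC} reproduces the covariance matrix of finitely many targets. It can be applied to the field and its gradient at a point, but the predicted gradient need not be the gradient of the predicted surface, so level sets are not controlled. Compensated kriging \cite{OP} corrects the variogram approximately, and Minkowski functionals serve as a loss function for neural networks in \cite{QCB}. Conditional simulation \cite{Lan} reproduces the whole law of the field. It needs additional randomness and, for dense observations, multiplies the level set error by about $\sqrt2$. The optimal mean square cost of reproducing a whole law is studied in \cite{BM,FMM}.

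The constraint of \cite{DMS} says precisely that the mean \emph{volume} of the excursion set is right at each level and in each part of the window. Volume is one of $d+1$ Minkowski functionals. Can a linear predictor get all of them right, and at what price? We are not aware of earlier work on this question. Unlike the problem of \cite{DMS}, it cannot be solved point by point, since it imposes a system of nonlinear partial differential equations on the weights.

We show that, with at least $2d^2+7d+7$ observations, these equations can be relaxed to a Lipschitz condition without changing the optimal error (Theorem \ref{thm:price}). In particular, the price is zero if and only if $\hX$ has, on average, no more zeros than the field on every segment. We then determine when this happens. Let the spectral density decay regularly like $e^{-a|\omega|}$, $a\ge0$, and let $\Lambda_{\max}$ be the largest eigenvalue of the covariance matrix of the gradient. Our main result, Theorem \ref{thm:main}, states that the price is zero for all sufficiently dense designs if
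\[
2a<\pi/\sqrt{\Lambda_{\max}},
\]
and that this fails under the opposite strict inequality. The threshold comes from a limit theorem for the kriging error (Theorem \ref{thm:error}). On the line, it says that the kriging predictor crosses the true path away from the observation points on average $1/(2a)+o(1)$ times per unit length, however the dense design is arranged.

Our predictors are built from the spirals of Nash \cite{Nash} and the perturbation argument of G\"unther \cite{Gue}. That strictly short maps can be approximated by isometric ones is classical \cite{Gro}. We prove the version we need, in which the target is a sphere and the data are interpolated. Our lower bound for the oscillation of the kriging error is an asymptotic form of a multiplier argument of Arcozzi, Rochberg, Sawyer and Wick \cite{ARSW}.

Section \ref{sec:general} states the extrapolation problem and computes its value. Section \ref{sec:dense} proves the threshold. Section \ref{sec:ex} treats standard covariance models, including the smooth ones simulated in \cite{DMS}.

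We use the following notation. The scalar product and norm are $x\cdot y$, $|x|$ in $\R^d$ and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ in $L^2$ spaces. The derivative in direction $v$ is $\partial_v$. Throughout, $X$ is a centered stationary Gaussian field on $\R^d$ with variance one, covariance $C(t)=\int e^{i\omega\cdot t}f(\omega)\,d\omega$ and finite matrix $\Lambda=\int\omega\omega^\top f(\omega)\,d\omega$. We put $|v|_\Lambda=(v^\top\Lambda v)^{1/2}=\|\partial_vX(t)\|$. The window $W\subset\R^d$ is compact and convex, with $0$ in its interior. The closed linear span of $\{X(t):t\in B\}$ is denoted by $V_B$.

\section{Extrapolation with Prescribed Geometry}\label{sec:general}

Let $X$ be observed on a \emph{design} $T=\{t_1,\dots,t_n\}\subset W$ with fill distance $h_T=\max_{t\in W}\min_j|t-t_j|$. The values and first partial derivatives of $X$ at distinct points are linearly independent, because a nonzero exponential polynomial cannot vanish on a set of positive measure. In particular, $\dim V_T=n$.

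A linear predictor $Y(t)=\sum_j\lambda_j(t)X(t_j)$ is a map $W\to V_T$. It is \emph{exact} if $Y=X$ on $T$. It is \emph{law-preserving} if $Y(t)\stackrel d=X(0)$ for all $t$, that is, if it takes values in the unit sphere of $V_T$. Put $A_Y(u)=\{t\in W:Y(t)>u\}$ and fix levels $u_1,\dots,u_k$. By the bivariate normal formula used in \cite[Lemma 3.1]{DMS}, the error of a law-preserving predictor is
\begin{equation}\label{eq:err}
\Err(Y):=\sum_{j=1}^k\mathbb E\vol\big(A_X(u_j)\triangle A_Y(u_j)\big)=\int_Wg\big(\arccos\langle X(t),Y(t)\rangle\big)\,dt,
\end{equation}
where
\[
g(\theta)=\frac1\pi\sum_{j=1}^k\int_0^\theta\exp\Big(-\frac{u_j^2}{1+\cos s}\Big)ds .
\]
The function $g$ is strictly increasing and $k/\pi$-Lipschitz.

Let $P$ be the orthogonal projection onto $V_T$, so that $PX$ is simple kriging. Define $\theta(t)\in[0,\pi/2]$ by $\cos\theta(t)=\|PX(t)\|$, and put $\theta_*=\max_W\theta$. We call $T$ \emph{admissible} if
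\[
\theta_*<\pi/2\qquad\text{and}\qquad n\ge n_d:=2d^2+7d+7 .
\]
Since $\sin\theta_*\le h_T\sqrt{\Lambda_{\max}}$, every design with small $h_T$ is admissible. The predictor of \cite[Theorem 3.5]{DMS} is
\[
\hX(t)=PX(t)/\|PX(t)\|,
\]
the unique unit vector of $V_T$ closest to $X(t)$.

We call $Y$ \emph{geometry-preserving} if its weights are $C^3$ near $W$ and $(Y(t),\nabla Y(t))\stackrel d=(X(0),\nabla X(0))$ for all $t\in W$. The equality in law is equivalent to
\begin{equation}\label{eq:iso}
\|Y(t)\|=1,\qquad\langle\partial_iY(t),\partial_jY(t)\rangle=\Lambda_{ij},\qquad t\in W .
\end{equation}
We call $Y$ \emph{regular} if $Y$, $\partial_iY$, $\partial_{ij}Y$ ($i\le j$) are linearly independent at each point of $W$.

Two classical formulas show that \eqref{eq:iso} is the right constraint. By Rice's formula \cite{AW}, a law-preserving $C^1$ predictor has on average
\[
\frac1\pi\int_0^1\|\partial_vY(t+sv)\|\,ds
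\]
zeros on the segment $[t,t+v]$, while $X$ has $|v|_\Lambda/\pi$. So \eqref{eq:iso} is \emph{necessary} for the correct mean number of zeros on all segments.

It is also \emph{sufficient} for all the mean curvatures. Let $Z$ be a centered regular Gaussian field of variance one whose second derivatives are H\"older continuous in mean square, and let $B$ be a convex polytope. The Gaussian kinematic formula \cite[Theorem 15.9.5]{AT} states that
\[
\mathbb E\,\mathcal L_i(B\cap\{Z\ge u\})=\sum_{j}c_{ij}(u)\,\mathcal L_{i+j}(B),\qquad i=0,\dots,d,
\]
with universal functions $c_{ij}$. Here the Lipschitz--Killing curvatures $\mathcal L_i$ are taken in the metric $\langle\partial_iZ,\partial_jZ\rangle$. Suppose that $\int|\omega|^{4+\eps}f<\infty$ for some $\eps>0$, so that the formula applies to $X$. Then a regular geometry-preserving predictor has the same mean curvatures as $X$, at all levels and in all polytopes $B\subset W$. For isotropic $X$ these are the Minkowski functionals up to constant factors. In the plane they are area, perimeter and Euler characteristic.

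The \emph{price of geometry} of an admissible design is
\[
p(T)=\inf\{\Err(Y):Y\text{ geometry-preserving}\}-\Err(\hX)\ \ge0 .
\]
Call a map $Y$ on $W$ \emph{short} if $\|Y(s)-Y(t)\|\le|s-t|_\Lambda$ for all $s,t\in W$. For $C^1$ maps this means $\|\partial_vY\|\le|v|_\Lambda$. For law-preserving predictors it means that the mean number of zeros is overestimated on no segment. A $C^1$ map is \emph{strictly short} at $t$ if $\|\partial_vY(t)\|<|v|_\Lambda$ for all $v\ne0$.

\begin{lemma}\label{lem:nash}
Let $n\ge n_d$. Let $y$ be a $C^1$ map from a neighbourhood of $W$ to the unit sphere of $V_T$ which is strictly short on $W$. Then $y$ is a uniform limit on $W$ of regular geometry-preserving predictors that agree with $y$ on $T$.
\end{lemma}

\begin{proof}
Choose smooth functions $\chi_j$ with $\chi_j=\delta_{ij}$ near $t_i$.

\emph{Step 1: preparation.} We may assume that $y$ is a smooth immersion near $W$. Indeed, mollify $y$, add small affine maps multiplied by the $\chi_j$, and normalize. This can be done so that the values on $T$ are restored and the differential is injective on $T$, hence on a compact neighbourhood of $T$. Since $n-1\ge2d$, Whitney's theorem gives an immersion into the sphere that is arbitrarily $C^1$-close to the resulting map. Glue the two by a fixed cutoff inside that neighbourhood and normalize again. All changes are $C^1$-small, so strict shortness persists.

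The matrix $D=\Lambda-(\langle\partial_iy,\partial_jy\rangle)$ is positive definite on an open convex set $W'\supset W$, which we shrink when necessary. Choose $d(d+1)/2$ vectors $\xi_l$ such that the $\xi_l\xi_l^\top$ span the symmetric matrices and $D-\sum\xi_l\xi_l^\top$ is positive definite on $W'$. Every smooth Riemannian $d$-manifold has a smooth isometric immersion into $\R^{(d+2)(d+3)/2}$ \cite[3.1.7]{Gro}. Apply this to the metric $D-\sum\xi_l\xi_l^\top$ and append the functions $\xi_l\cdot t$ to the coordinates of the immersion. We obtain
\[
D=\sum_{l=1}^L\nabla\phi_l\nabla\phi_l^\top,\qquad L=d^2+3d+3,
\]
where at each point the summands span the symmetric matrices. The orthogonal complement of $y,\partial_1y,\dots,\partial_dy$ is a trivial bundle over $W'$ of rank $n-d-1\ge2L$. Let $\nu_l,\nu_l'$, $l\le L$, be smooth orthonormal sections of it.

\emph{Step 2: an approximate solution.} For large $\kappa$ put
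\[
N_l=\cos(\kappa\phi_l)\nu_l+\sin(\kappa\phi_l)\nu_l',\qquad N_l'=-\sin(\kappa\phi_l)\nu_l+\cos(\kappa\phi_l)\nu_l',
\]
and $N=\sum_lN_l$. Let $\zeta=(\zeta_1,\dots,\zeta_n)$ be a parameter with $\zeta_j\in V_T$, $\zeta_j\perp y(t_j)$ and $\|\zeta_j\|\le1$. Define
\[
z=y+\frac1\kappa\Big(N+\sum_j\chi_j\,\big(\zeta_j-N(t_j)\big)\Big),\qquad U(x)=\kappa\,\frac{z(x/\kappa)}{\|z(x/\kappa)\|}.
\]
Below, $O(\kappa^{-1})$ is a function of $x\in\kappa W'$ which obeys this bound together with its derivatives of any fixed order, uniformly in $x$ and $\zeta$. Since $N\perp y$, both $\|z\|-1$ and its $t$-gradient are $O(\kappa^{-1})$. Hence, with the right-hand sides evaluated at $t=x/\kappa$,
\begin{gather*}
U/\kappa=y+O(\kappa^{-1}),\qquad\partial_iU=\partial_iy+\sum_l\partial_i\phi_l\,N_l'+O(\kappa^{-1}),\\
\partial_{ij}U=-\sum_l\partial_i\phi_l\,\partial_j\phi_l\,N_l+O(\kappa^{-1}).
\end{gather*}
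It follows that $E_{ij}:=\Lambda_{ij}-\langle\partial_iU,\partial_jU\rangle=O(\kappa^{-1})$. The three groups of leading terms are mutually orthogonal, and those of the last group with $i\le j$ are linearly independent by the spanning property. So the Gram matrix of $U/\kappa$, $\partial_iU$, $\partial_{ij}U$ ($i\le j$) is uniformly positive definite. The dual basis $B^0,B^i,B^{ij}$ of their span is therefore uniformly bounded together with its derivatives. Multiply the $B$'s and the $E_{ij}$ by $\chi(x/\kappa)$, where $\chi\in C_c^\infty(W')$ equals $1$ near $W$, and extend them by zero to $\R^d$.

\emph{Step 3: an exact solution.} For $Z$ in the H\"older space $C_b^{3,1/2}(\R^d;V_T)$ put, following \cite{Gue},
\begin{align*}
F_i&=-(1-\Delta)^{-1}\langle\Delta Z,\partial_iZ\rangle,\\
G_{ij}&=(1-\Delta)^{-1}\Big(\langle\partial_iZ,\partial_jZ\rangle+2\langle\Delta Z,\partial_{ij}Z\rangle-2\sum_l\langle\partial_{il}Z,\partial_{jl}Z\rangle\Big).
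\end{align*}
By the Schauder estimate, these are bounded quadratic maps into $C_b^{3,1/2}$. Applying $1-\Delta$ to both sides verifies the identity
\[
\langle\partial_iZ,\partial_jZ\rangle=\partial_iF_j+\partial_jF_i+G_{ij}.
\]
For large $\kappa$, the contraction principle gives a solution of
\[
Z=-\frac{\langle Z,Z\rangle}{2\kappa}B^0-\sum_iF_iB^i+\frac12\sum_{i\le j}(G_{ij}-E_{ij})B^{ij}
\]
which has $C_b^{3,1/2}$-norm at most $c/\kappa$ and depends continuously on $\zeta$. Near $\kappa W$ it satisfies
\[
2\langle U,Z\rangle=-\langle Z,Z\rangle,\qquad\langle\partial_iU,Z\rangle=-F_i,\qquad2\langle\partial_{ij}U,Z\rangle=G_{ij}-E_{ij}.
\]
Thus $\|U+Z\|=\kappa$, and
\begin{align*}
\langle\partial_i(U+Z),\partial_j(U+Z)\rangle&=\Lambda_{ij}-E_{ij}-\partial_iF_j-\partial_jF_i\\
&\quad-(G_{ij}-E_{ij})+\langle\partial_iZ,\partial_jZ\rangle=\Lambda_{ij}.
\end{align*}
So $Y_\zeta(t)=\kappa^{-1}(U+Z)(\kappa t)$ is geometry-preserving. It is regular because $Z$ is small in $C^2$. Also $Y_\zeta\to y$ as $\kappa\to\infty$, uniformly in $t$ and $\zeta$.

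\emph{Step 4: interpolation.} Let $\Pi_j$ be the projection onto $y(t_j)^\perp$. Since $z(t_j)=y(t_j)+\zeta_j/\kappa$, we have $\|\zeta_j-\kappa\Pi_jY_\zeta(t_j)\|\le c/\kappa$. For large $\kappa$, Brouwer's theorem gives a fixed point of the map $\zeta\mapsto(\zeta_j-\kappa\Pi_jY_\zeta(t_j))_j$. At this point $\Pi_jY_\zeta(t_j)=0$ for all $j$. As $Y_\zeta(t_j)$ is a unit vector close to $y(t_j)$, the two are equal.
\end{proof}

\begin{theorem}\label{thm:price}
Let $T$ be admissible.
\begin{itemize}
\item[(i)] The infimum of $\Err$ over geometry-preserving predictors, or over regular ones among them, equals its minimum over short law-preserving predictors.
\item[(ii)] $p(T)=0$ if and only if $\hX$ is short. In this case there are exact, regular, geometry-preserving predictors with error arbitrarily close to $\Err(\hX)$.
\item[(iii)] We have
\[
p(T)\le\frac k\pi\,\vol(W)\,\max_{t\in W}|t|_\Lambda\,\Big(\frac1{\cos\theta_*}-1\Big).
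\]
If all moments of $f$ are finite, then $p(T)=O(\Err(\hX)^r)$ as $h_T\to0$, for every $r<2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i): The short law-preserving predictors form a compact set in the uniform norm, and $\Err$ is continuous on it. This set contains the geometry-preserving predictors. If $Y$ belongs to it, mollify $t\mapsto Y((1-\eps)t)$ at scale $\delta$ and normalize. The result is smooth, with Lipschitz constant at most $(1-\eps)/(1-c\delta)$ relative to $|\cdot|_\Lambda$. It is therefore strictly short for small $\delta$. By Lemma \ref{lem:nash}, regular geometry-preserving predictors are dense in the set.

(ii): For each $t$, the integrand in \eqref{eq:err} has the unique minimizer $\hX(t)$. So $\hX$ is the only continuous law-preserving predictor with error $\Err(\hX)$, and the equivalence follows from (i).

Now let $\hX$ be short. The function $\|PX\|$ attains its maximum $1$ at $t_j$. Hence $\partial_v\hX(t_j)=P\partial_vX(t_j)$, and
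\begin{equation}\label{eq:sites}
\|\partial_v\hX(t_j)\|<|v|_\Lambda\qquad\text{for }v\ne0,
\end{equation}
because $\partial_vX(t_j)\notin V_T$. Take a smooth $\chi:\R^d\to[0,1]$ which equals $1$ on $T$ and has compact support in the open set where $\hX$ is strictly short. Put
\[
y_\eps(t)=\hX\big(t-\eps(1-\chi(t))t\big).
\]
Then $y_\eps=X$ on $T$, and $y_\eps\to\hX$ in $C^1$ as $\eps\to0$. So $y_\eps$ is strictly short on $W\cap\operatorname{supp}\chi$ for small $\eps$. On the rest of $W$ we have $\|\partial_vy_\eps\|\le(1-\eps)|v|_\Lambda$. It remains to apply Lemma \ref{lem:nash} to $y_\eps$.

(iii): We have $\|\partial_v\hX\|\le\|P\partial_vX\|/\cos\theta\le|v|_\Lambda/\cos\theta_*$. Hence $t\mapsto\hX(t\cos\theta_*)$ is short, and its angle with $\hX(t)$ is at most $|t|_\Lambda(1/\cos\theta_*-1)$. The first bound follows from (i) and \eqref{eq:err}.

For the second bound, let $\xi$ be the normalized error $X-PX$ at a point where $\theta=\theta_*$, and put $F(t)=\langle\xi,X(t)\rangle$. Then $|F|\le\sin\theta$ and $\max_W|F|=\sin\theta_*$. The derivatives of $F$ of any order $s$ are bounded independently of $T$. The Gagliardo--Nirenberg inequality gives
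\[
\sin\theta_*\le c_s\Big(\int_W|F|\Big)^{s/(s+d)}\le c_s'\,\Err(\hX)^{s/(s+d)},
\]
where we used $g(\theta)\ge c\theta$ on $[0,\pi/2]$. Since $p(T)=O(\theta_*^2)$ and $s$ is arbitrary, the claim follows.
\end{proof}

\begin{remark}
\hfill
\begin{enumerate}
\item If $p(T)=0$, the infimum is not attained, because $\hX$ violates \eqref{eq:iso} by \eqref{eq:sites}. For the same reason, the second derivatives of a minimizing sequence are unbounded. The missing perimeter is supplied by small, fast oscillations of the weights.
\item The predictors in (ii) converge uniformly to $\hX$ and do not depend on $u_1,\dots,u_k$. They are nearly optimal at all levels at once.
\item Conditional simulation adds to $PX$ an independent copy of $X-PX$. Its angle with $X$ is $\arccos(\cos^2\theta)\sim\sqrt2\,\theta$, so its error is asymptotic to $\sqrt2\,\Err(\hX)$ as $h_T\to0$. By (iii) and Theorem \ref{thm:main}, the corresponding factor for geometry-preserving prediction is $1$ in all models considered below.
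\end{enumerate}
\end{remark}

\section{The Price of Geometry for Dense Observations}\label{sec:dense}

It remains to decide when $\hX$ is short. This depends on how fast the normalized kriging error
\[
e(t)=\frac{X(t)-PX(t)}{\sin\theta(t)},\qquad t\notin T,
\]
moves on the unit sphere.

\begin{lemma}\label{lem:crit}
Let $T$ be admissible. If $\|\partial_ve\|\ge|v|_\Lambda$ on $W\setminus T$ for all $v$, then $p(T)=0$. If $\|\partial_ve\|<|v|_\Lambda$ on an open segment of direction $v$ which avoids $T$ and has both endpoints in $T$, then $p(T)>0$.
\end{lemma}

\begin{proof}
Differentiate $X=\cos\theta\,\hX+\sin\theta\,e$. Since $\hX\in V_T$ and $e\perp V_T$ are unit vectors, we get
\begin{equation}\label{eq:pyth}
\cos^2\theta\,\big(|v|_\Lambda^2-\|\partial_v\hX\|^2\big)=(\partial_v\theta)^2+\sin^2\theta\,\big(\|\partial_ve\|^2-|v|_\Lambda^2\big).
\end{equation}
In the first case the right-hand side is nonnegative. In the second case it is negative at a maximum of $\theta$ on the segment. Now apply Theorem \ref{thm:price}(ii).
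\end{proof}

Let $\mathcal H$ be the reproducing kernel Hilbert space of $C$. It consists of the functions $F(x)=\langle\xi,X(x)\rangle$, $\xi\in V_{\R^d}$, with $\|F\|_{\mathcal H}=\|\xi\|$. Equivalently, it consists of the real functions
\begin{equation}\label{eq:fourier}
F(x)=\int e^{i\omega\cdot x}w(\omega)\varphi(\omega)\,d\omega,\qquad w=\sqrt f,\qquad\|F\|_{\mathcal H}=\|\varphi\|,
\end{equation}
with $\varphi\in L^2(\{f>0\},d\omega)$. Translations act isometrically on $\mathcal H$.

Fix $t\in W\setminus T$. If $F$ vanishes on $T$, then $\xi\perp V_T$, so
\[
F(t)=\sin\theta(t)\,\langle\xi,e(t)\rangle .
\]
If also $F(t)=0$, then
\[
\partial_vF(t)=\sin\theta(t)\,\langle\xi,\partial_ve(t)\rangle .
\]
Let $F_t\in\mathcal H$ correspond to $\xi=e(t)$, and let $m$ be a $C^1$ function with $m(0)=0$. The second identity, applied to $m(\cdot-t)F_t$, gives
\begin{equation}\label{eq:lower}
|\partial_vm(0)|\le\|\partial_ve(t)\|\;\|m\,F_t(\cdot+t)\|_{\mathcal H}.
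\end{equation}
For $d=1$, let $G_t$ correspond to $\xi=e'(t)/\|e'(t)\|$, where $e'(t)\ne0$ by linear independence. Then $G_t$ vanishes on $T\cup\{t\}$, and $G_t'(t)=\sin\theta(t)\|e'(t)\|$. Let $q$ be continuous on $\R\setminus\{0\}$ with $xq(x)\to\rho$ as $x\to0$. The first identity, applied to $q(\cdot-t)G_t$, gives
\begin{equation}\label{eq:upper}
|\rho|\,\|e'(t)\|\le\|q\,G_t(\cdot+t)\|_{\mathcal H}.
\end{equation}
In both inequalities the norm is read as $+\infty$ outside $\mathcal H$. For dense designs, we estimate these norms by the following lemma.

\begin{lemma}\label{lem:ess}
Let $K\varphi(\omega)=\int K_\omega(\eta)\varphi(\omega-\eta)\,d\eta$ on $L^2(\R^d)$, where $|K_\omega(\eta)|\le ce^{-\delta|\eta|}$ for some $c,\delta>0$. Let $K^\sigma\in L^1(\R^d)$ depend continuously on a unit vector $\sigma$, and assume that $K_\omega-K^{\omega/|\omega|}\to0$ in $L^1$ as $|\omega|\to\infty$. If $\|\varphi_i\|=1$ and $\varphi_i\to0$ weakly, then
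\[
\limsup_i\|K\varphi_i\|\le M:=\sup_{\sigma,x}\Big|\int e^{i\eta\cdot x}K^\sigma(\eta)\,d\eta\Big|.
\]
\end{lemma}

\begin{proof}
The $K^\sigma$ obey the same exponential bound. Truncating all kernels to $|\eta|\le R$ changes $K$ in norm, and $M$, by amounts that vanish as $R\to\infty$. So we may assume that they are truncated.

Fix $L,\eps>0$ and write $B(\zeta,L)$ for a ball. On $B(\zeta,L)$, compare $K$ with convolution by $K^{\zeta/|\zeta|}$, which has norm at most $M$. The row integrals of the difference of the kernels tend to zero uniformly as $|\zeta|\to\infty$, and its column integrals are bounded. By Schur's test there is $R_0$ such that
\[
\|1_{B(\zeta,L)}K\varphi\|\le(M+\eps)\|1_{B(\zeta,L+R)}\varphi\|,\qquad|\zeta|\ge R_0 .
\]
The operator $1_{B(0,R_0+L)}K$ is Hilbert--Schmidt, so its values on $\varphi_i$ tend to zero in norm. Integrating the squared norms over $\zeta\in\R^d$ gives
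\[
\limsup_i\|K\varphi_i\|^2\le(M+\eps)^2(1+R/L)^d .
\]
Let $L\to\infty$ and $\eps\to0$.
\end{proof}

We say that $f$ has \emph{decay rate} $a\in[0,\infty)$ if $1/f$ is locally integrable, $f$ is positive and continuous outside a ball, and
\begin{equation}\label{eq:rate}
\log\frac{f(\omega+\eta)}{f(\omega)}+a\,\frac{\omega\cdot\eta}{|\omega|}\longrightarrow0\qquad\text{as }|\omega|\to\infty,
\end{equation}
locally uniformly in $\eta$. Relation \eqref{eq:rate} holds, for instance, if $f(\omega)\sim c|\omega|^se^{-a|\omega|}$. For $a=0$ it is the condition used by Stein \cite{Ste} in his study of the screening effect. It implies $f(\omega)=e^{-a|\omega|+o(|\omega|)}$. So for $a>0$ the covariance extends holomorphically to $|\operatorname{Im}z|<a$, and to no wider tube.

\begin{theorem}\label{thm:error}
The following hold as $h_T\to0$.
\begin{itemize}
\item[(i)] If $f$ has decay rate $a$, then
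\[
\liminf\ \inf_{t\in W\setminus T,\ |v|=1}\|\partial_ve(t)\|\ge\frac\pi{2a},
\]
where the right-hand side is $+\infty$ for $a=0$.
\item[(ii)] If in addition $d=1$ and $a>0$, then $\|e'(t)\|\to\pi/(2a)$ uniformly on $W\setminus T$.
\item[(iii)] Let $d=1$. If $f$ is the standard normal density, or if $f$ is supported by a bounded interval on which $1/f$ is integrable, then $\|e'(t)\|\to0$ uniformly on $W\setminus T$.
\end{itemize}
\end{theorem}

\begin{proof}
Take any sequence of designs with $h_T\to0$ and any points $t\in W\setminus T$. The unit vectors $\xi$ defining $F_t$ and $G_t$ lie in $V_W$ and are orthogonal to $V_T$. Hence $|\langle\xi,X(s)\rangle|\le h_T\sqrt{\Lambda_{\max}}$ for $s\in W$, and $\xi\to0$ weakly. Translations are strongly continuous and $W$ is compact. So the unit vectors $F_t(\cdot+t)$ and $G_t(\cdot+t)$ also tend weakly to zero in $\mathcal H$.

In (i) and (ii) we first assume that $f$ is positive and continuous everywhere. Applying \eqref{eq:rate} in unit steps along a segment gives, for every $\delta>0$,
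\begin{equation}\label{eq:ratio}
\frac{w(\omega-\eta)}{w(\omega)}\le
\begin{cases}
c_\delta\,e^{(a+\delta)|\eta|/2}&\text{always},\\
c_\delta\,e^{-(a-\delta)|\eta|/2}&\text{if }d=1\text{ and }\omega\eta\le0 .
\end{cases}
\end{equation}
Here $c_\delta$ accounts for the boundedly many steps that meet a fixed ball.

(i): Put $b=\pi/(2a)$ if $a>0$, and let $b>0$ be arbitrary if $a=0$. Passing to a subsequence, assume that the unit directions $v$ converge to $v_0$. Take
\[
m(x)=\tanh(b\,v_0\cdot x)\,e^{-\eps\,x\cdot x}=\int e^{i\eta\cdot x}\,\check m(\eta)\,d\eta .
\]
This function is holomorphic, with Gaussian decay, for $|\operatorname{Im}x|<\pi/(2b)$. So $|\check m(\eta)|\le c_ye^{-y|\eta|}$ for all $y<\pi/(2b)$. In the representation \eqref{eq:fourier}, multiplication by $m$ is the operator $K$ with
\[
K_\omega(\eta)=\check m(\eta)\,w(\omega-\eta)/w(\omega).
\]
By \eqref{eq:rate}, \eqref{eq:ratio} and dominated convergence, Lemma \ref{lem:ess} applies with $K^\sigma(\eta)=\check m(\eta)e^{a\sigma\cdot\eta/2}$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$,
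\[
M=\sup_{\sigma,x}|m(x-ia\sigma/2)|\le e^{\eps a^2/4}.
\]
Now \eqref{eq:lower} gives $\liminf\|\partial_ve(t)\|\ge be^{-\eps a^2/4}$. Let $\eps\to0$, and let $b\to\infty$ if $a=0$.

(ii): Keep $b=\pi/(2a)$ and take $q(z)=\coth(bz)e^{-\eps z^2}$. Its only singularity in $|\operatorname{Im}z|<2a$ is a simple pole at $0$ with residue $1/b$. The functions
\[
\check q_\pm(\eta)=\frac1{2\pi}\int_{\R\mp iy}q(z)e^{-i\eta z}\,dz
\]
do not depend on $y\in(0,2a)$. For every such $y$ they satisfy $|\check q_\pm(\eta)|\le c_ye^{\mp y\eta}$ on $\R$.

Let $G\in\mathcal H$ correspond to $\varphi$, with $G(0)=0$. Then $G$ and $qG$ are holomorphic for $|\operatorname{Im}z|<a/2$. Shift the contour to $\R\mp iy$ with $y<a/2$ and use Fubini's theorem. For either sign,
\[
\frac1{2\pi}\int_\R q(x)G(x)e^{-i\omega x}\,dx=\int\check q_\pm(\eta)\,w(\omega-\eta)\varphi(\omega-\eta)\,d\eta .
\]
We choose the sign to be that of $\omega$. On such $G$, multiplication by $q$ is then the operator with
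\[
K_\omega(\eta)=\check q_{\operatorname{sgn}\omega}(\eta)\,w(\omega-\eta)/w(\omega).
\]
This kernel decays exponentially in $\eta$, uniformly in $\omega$. To see it, use \eqref{eq:ratio} with $\delta=a/4$, and take $y=a$ if $\omega\eta>0$ and $y=a/4$ otherwise. So Lemma \ref{lem:ess} applies with $K^{\pm1}(\eta)=\check q_\pm(\eta)e^{\pm a\eta/2}$. Since $|\coth z|=1$ for $|\operatorname{Im}z|=\pi/4$,
\[
M=\sup_{\pm,\,x}|q(x\mp ia/2)|=e^{\eps a^2/4}.
\]
By \eqref{eq:upper}, $\limsup\|e'(t)\|\le be^{\eps a^2/4}$. Let $\eps\to0$ and combine with (i).

For general $f$, let $w_0$ be positive, continuous and equal to $w$ outside a ball. The kernels above are those built from $w_0$, multiplied by $(w_0/w)(\omega)$ and by $(w/w_0)(\omega-\eta)$. Each factor differs from $1$ by an $L^2$ function. In view of the exponential bound, the operators change by Hilbert--Schmidt operators. This does not affect limits along weakly null sequences.

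(iii): Take $q(x)=1/x$. If $G(0)=0$, then $G(x)/x=\int e^{i\omega x}\Psi(\omega)\,d\omega$ with
\[
\Psi(\omega)=i\int_\omega^\infty w\varphi=-i\int_{-\infty}^\omega w\varphi .
\]
Use the first expression for $\omega>0$ and the second for $\omega<0$. Then division by $x$ has a kernel with $|K_\omega(\eta)|=1_{\{\omega\eta<0\}}w(\omega-\eta)/w(\omega)$. In the normal case this is at most $e^{-\eta^2/4-|\omega\eta|/2}$, so Lemma \ref{lem:ess} applies with $M=0$. In the other case $\Psi$ is supported by the same interval as $f$, and the kernel is square integrable there. In both cases the right-hand side of \eqref{eq:upper} tends to zero.
\end{proof}

\begin{remark}
In case (ii), Rice's formula shows that the mean number of points of $W\setminus T$ where $PX(t)=X(t)$ tends to $\vol(W)/(2a)$. The limit depends neither on the arrangement of the design nor on any feature of $f$ other than $a$.
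\end{remark}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $f$ have decay rate $a\ge0$.
\begin{itemize}
\item[(i)] If $2a<\pi/\sqrt{\Lambda_{\max}}$, there is $h_0>0$ such that $p(T)=0$ for every design with $h_T<h_0$.
\item[(ii)] If $2a>\pi/\sqrt{\Lambda_{\max}}$, every finite subset of $W$ is contained in an admissible design with $p(T)>0$. If moreover $d=1$, then $p(T)>0$ for every design with sufficiently small $h_T$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i), and statement (ii) for $d=1$, follow from Theorem \ref{thm:error} and Lemma \ref{lem:crit}.

Let $d\ge2$ in (ii). Enlarge the given set to an admissible design $T_0$. Choose a unit vector $v$ with $|v|_\Lambda^2=\Lambda_{\max}$. Choose a segment $I\subset W$ on a line $x_0+\R v$ that misses $T_0$. We take $T=T_0\cup T_1$, where $T_1$ is a sufficiently dense finite subset of $I$. Such a design is admissible.

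The restriction of $X$ to the line has spectral density $f_1(s)=\int_{v^\perp}f(sv+\zeta)\,d\zeta$. We claim that $f_1$ has decay rate $a$. It is locally bounded below, and it is continuous for large $|s|$ by dominated convergence. Since $a>0$ and $f(\omega)=e^{-a|\omega|+o(|\omega|)}$, the region $|\zeta|>\eps|s|$ contributes a vanishing fraction of both $f_1(s)$ and $f_1(s+\eta)$, for bounded $\eta$ and $|s|\to\infty$. On the remaining region, \eqref{eq:rate} shows that the ratio of the two integrands is
\[
\exp\big(-a\eta\operatorname{sgn}s+O(\eps^2)+o(1)\big).
\]
Letting $\eps\to0$ proves the claim.

Let $P_1$ and $P_I$ be the projections onto $V_{T_1}$ and $V_I$. For $t\in I$ put $r_1(t)=(1-P_1)X(t)\in V_I$ and $e_1=r_1/\|r_1\|$. By Theorem \ref{thm:error}(ii), $\|\partial_ve_1\|\to\pi/(2a)$ uniformly on $I\setminus T_1$ as $T_1$ becomes dense in $I$.

The kriging error for $T$ is $r=(1-\Pi)r_1$, where $\Pi$ projects onto the span of the vectors $(1-P_1)X(\tau)$, $\tau\in T_0$. These vectors converge to the vectors $(1-P_I)X(\tau)$, which are linearly independent. Indeed, suppose that $\sum c_\tau X(\tau)\in V_I$. Since $f>0$ almost everywhere, $\sum c_\tau e^{i\omega\cdot(\tau-x_0)}$ is then a function of $\omega\cdot v$ alone. Differentiation gives $c_\tau\,\zeta\cdot(\tau-x_0)=0$ for all $\zeta\perp v$, so that $c_\tau=0$.

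Hence $\Pi$ converges in norm to a projection that annihilates $V_I$, and $\delta:=\|\Pi|_{V_I}\|\to0$. On $I\setminus T_1$ we get
\[
\|\partial_ve\|=\frac{\operatorname{dist}(\partial_vr,\R r)}{\|r\|}\le\frac{\operatorname{dist}(\partial_vr_1,\R r_1)}{(1-\delta)\|r_1\|}=\frac{\|\partial_ve_1\|}{1-\delta}.
\]
The right-hand side tends uniformly to $\pi/(2a)<|v|_\Lambda$. Lemma \ref{lem:crit}, applied between two neighbouring points of $T_1$, gives $p(T)>0$.
\end{proof}

For some covariances the design need not be dense. Suppose that $C>0$ and that the kernel
\begin{equation}\label{eq:pick}
Q(x,y)=1-\frac{C(x)C(y)}{C(x-y)}
\end{equation}
is positive semidefinite. This is the complete Pick property \cite{AM}. For such kernels, the shortness of $\hX$ is the infinitesimal form of an inequality in \cite[Section 8]{ARSW}. We include the brief argument.

\begin{theorem}\label{thm:pick}
If $C>0$ and the kernel \eqref{eq:pick} is positive semidefinite, then $p(T)=0$ for every design with at least $n_d$ points.
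\end{theorem}

\begin{proof}
The design is admissible because $C>0$. For $v\neq0$ put $m=-\partial_v\log C/|v|_\Lambda$. The derivative of $Q(x,\cdot)$ at $0$ in direction $v$ is $|v|_\Lambda m(x)$. The corresponding mixed second derivative at $(0,0)$ is $|v|_\Lambda^2$. So $Q(x,y)-m(x)m(y)$ is a Schur complement and is positive semidefinite. By the Schur product theorem, so is
\[
\big(1-m(x)m(y)\big)C(x-y)=C(x)C(y)+\big(Q(x,y)-m(x)m(y)\big)C(x-y).
\]
This means that multiplication by $m$ is a contraction of $\mathcal H$ \cite{AM}. Since $m(0)=0$ and $\partial_vm(0)=|v|_\Lambda$, inequality \eqref{eq:lower} gives $\|\partial_ve\|\ge|v|_\Lambda$. Apply Lemma \ref{lem:crit}.
\end{proof}

\section{Examples}\label{sec:ex}

The product $a\sqrt{\Lambda_{\max}}$ does not depend on the range parameter of a model, so we set that parameter to one.

\begin{example}
The Mat\'ern density $c(1+|\omega|^2)^{-\nu-d/2}$, $\nu>1$, has decay rate $0$. So the price vanishes for all sufficiently dense designs. For $\nu>2$, exact linear predictors therefore reproduce all mean Minkowski functionals at all levels, with an error as close to $\Err(\hX)$ as we wish.
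\end{example}

\begin{example}
The Cauchy covariance $(1+|t|^2)^{-\beta}$, $\beta>0$, has spectral density $c|\omega|^{\beta-d/2}\mathrm K_{\beta-d/2}(|\omega|)$, where $\mathrm K$ is the modified Bessel function. Thus $a=1$ and $\Lambda_{\max}=2\beta$. In every dimension, the price vanishes for all sufficiently dense designs if
\[
\beta<\pi^2/8\approx1.234,
\]
and this is false if $\beta>\pi^2/8$.

For $\beta\le1$, the function $\psi=1/C-1$ is a variogram. Hence
\[
Q(x,y)=C(x)C(y)\big[\psi(x)\psi(y)+\psi(x)+\psi(y)-\psi(x-y)\big]
\]
is positive semidefinite, and Theorem \ref{thm:pick} applies. In the plane, any $29$ observation points suffice.
\end{example}

\begin{example}
For $d=1$ and $C(t)=1/\cosh t$ we have $a=\pi/2$ and $\Lambda=1$, so this model lies exactly on the threshold. Here $Q(x,y)=\tanh x\tanh y$, and the price vanishes whenever $n\ge16$.

Put $B(t)=\prod_j\tanh(t-t_j)$. Conditioning on one point at a time shows that the kriging error has covariance $B(x)B(y)C(x-y)$, as for the Gaussian power series in \cite{PV}. Hence $\|e'\|=1=\pi/(2a)$ for every design. By \eqref{eq:pyth}, the intensity of zeros of $\hX$ is
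\[
\frac1\pi\sqrt{1-\frac{B'(t)^2}{(1-B(t)^2)^2}},
\]
compared with $1/\pi$ for $X$.
\end{example}

\begin{example}
The smooth models simulated in \cite{DMS} are $e^{-t^2/2}$, $J_0(t)$ and $\sin(t)/t$ on the line. The last two have spectral densities $\pi^{-1}(1-\omega^2)^{-1/2}$ and $1/2$ on $(-1,1)$. So Theorem \ref{thm:error}(iii) covers all three. By Lemma \ref{lem:crit}, for every sufficiently dense design, $\hX$ has a \emph{higher} intensity of zeros than $X$ somewhere between any two neighbouring observation points. The price is positive. By Theorem \ref{thm:price}(iii), it is $O(\Err(\hX)^r)$ for all $r<2$.
\end{example}

In conclusion, the correct mean geometry of level sets costs nothing below the threshold, and only a vanishing fraction of the error above it. We have treated fields with known mean. We leave open the threshold for an unknown mean, and the critical case $2a=\pi/\sqrt{\Lambda_{\max}}$ outside Theorem \ref{thm:pick}.

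\end{document}
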